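# A SHORT PROOF OF CALVIN'S LIMIT THEOREM FOR ADAPTIVE MINIMIZATION OF BROWNIAN MOTION

Claude

*Autonomous unpublished manuscript*

Calvin (1997) found the limiting joint distribution of the errors in value and location of a randomized algorithm for minimizing a Brownian path on the unit interval. The algorithm mixes uniform sampling with sampling in a shrinking window. We give a short proof of his theorem, including the formula for the limit law. Convergence of point processes is replaced by a lower bound for the density of the best observation site, followed by Fatou's lemma. The proof covers all deterministic window widths $a_n\in(0,1]$ with $a_n\to0$ and $na_n\to\infty$. For these widths it also applies when the window is centered at the best of all previous sites, a case that Calvin left open.

*Key words and phrases.* Brownian motion, global optimization, random search, Bessel process.

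## 1. Introduction

This paper gives a simpler proof of the main result of Calvin (1997). The problem is to approximate the minimum of a standard Brownian path on $[0,1]$, and its location, from $n$ function values. At each step Calvin's algorithm tosses a fair coin. It then samples either uniformly on $[0,1]$, or uniformly in a window around the best site that sampling of the first kind has found. For $0<\delta<1$ and window widths $[2(2-\delta)]^{-1}n^{-(1-\delta)}$, his Theorem 4.3 says that the errors in value and location, multiplied by $n^{1-\delta/2}$ and $n^{2-\delta}$, converge jointly in distribution. The limit is given by the lowest observation of a two-sided three-dimensional Bessel process sampled at Poisson times.

Ritter (1990) showed that nonadaptive methods cannot have mean error of smaller order than $n^{-1/2}$. Limit laws for the error were obtained by Asmussen, Glynn and Pitman (1995) for equally spaced sites, and by Calvin and Glynn (1997) for independent uniform sites. Dieker and Lagos (2017) treat the error in location for equally spaced sites, and Ivanovs (2018) treats Lévy processes. Calvin, Hefter and Herzwurm (2017) attain any polynomial rate with a different adaptive algorithm. We know of no proof of Calvin's theorem besides the original one.

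That proof shows, by Kallenberg's criterion, that the rescaled sites converge to a Poisson process independent of the path. Its longest part is the analysis of void probabilities. The limit is then transferred to the errors by truncation, continuous mapping and two limit lemmas of Asmussen, Glynn and Pitman (1995). We need none of these steps. We bound from below the density for the best site to lie at a given position. The limit of this bound already has total mass one, so no matching upper bound, tail estimate or proof of asymptotic independence is required. Beyond textbook tools, we use only the classical description of a Brownian path split at its minimum, an exact identity that involves neither sampling nor limits.

Several ingredients have earlier sources. The passage from a one-sided bound to convergence is the idea of Scheffé (1947). Estimating the chance of missing a sublevel set through its length is standard for pure random search. Lemma 3.2 is a form of the Bessel limit of Asmussen, Glynn and Pitman (1995), for which Ivanovs (2018) gives a mixing version. The differential equation in the proof of Theorem 3.1 is the one used by Calvin, and the plan of analyzing the global search first is also his.

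Section 2 defines the algorithm and the limit and states the classical facts we use. Section 3 computes the limit law and proves a convergence criterion. Section 4 applies the criterion twice to obtain the theorem. Section 5 treats windows centered at the best of all previous sites.

## 2. Notation and classical facts

Let $B$ be a standard Brownian motion on $[0,1]$. Its minimum $B^*$ is almost surely attained at a single point $t^*\in(0,1)$. The *best* of a finite list of sites is the one where $B$ is smallest, the earliest in case of a tie.

Fix deterministic widths $a_k\in(0,1]$. The first step of the algorithm is global, and a fair coin makes each later step global or local.

- At a global step, $t_k$ is uniform on $[0,1]$. We write $\hat t_k^*$ for the best site produced by the global steps up to step $k$.
- At a local step, $t_k$ is drawn uniformly from $I_k=[\hat t^*_{k-1}-a_k/2,\ \hat t^*_{k-1}+a_k/2]$. The draw is repeated, if necessary, until it lies in $[0,1]$.

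The coins and the uniform variables used for the draws are independent of each other and of the path. Let $t_n^*$ be the best of $t_1,\dots,t_n$. The error variables are
$$
\Delta_n=B(t_n^*)-B^*,\qquad \Gamma_n=t_n^*-t^*.
$$

For $w\in C(\mathbb R)$ and $c>0$, put
$$
w_c(u)=\sqrt c\,w(u/c),\qquad \ell_w(y)=\operatorname{Leb}\{v\in\mathbb R:\ w(v)\le y\}.
$$
Let $(R(u))_{u\ge0}$ and $(R(-u))_{u\ge0}$ be independent three-dimensional Bessel processes started at $0$, and let $\mu$ be the law of $R$ on $C(\mathbb R)$. Each $R_c$ also has law $\mu$.

Let $N$ be a Poisson process of unit intensity on $\mathbb R$, independent of $R$. We have $R(u)\to\infty$ as $|u|\to\infty$, and $P(R(u)=R(v))=0$ for $u\neq v$. Hence $R$ almost surely has a unique minimizer $\Gamma$ among the points of $N$. Put $\Delta=R(\Gamma)$. Our $\Gamma$ carries a sign, as $\Gamma_n$ does. The limit variable in Calvin (1997) is the distance $|\Gamma|$, which corresponds to $|\Gamma_n|$.

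The Mecke formula [Last and Penrose (2018), Chapter 4] states that
$$
E\sum_{u\in N}H(u,N\setminus\{u\})=\int_{\mathbb R} EH(u,N)\,du
$$
for measurable $H\ge0$. A point $u$ of $N$ equals $\Gamma$ exactly when the other points avoid $\{v:R(v)\le R(u)\}$. Conditioning on $R$, we get, for Borel $f\ge0$,
$$
Ef(\Delta,\Gamma)=\int_{\mathbb R}E\big[f(R(u),u)\,e^{-\ell_R(R(u))}\big]\,du. \tag{2.1}
$$

The Bessel process is linked to $B$ by the following results of Denisov (1984) and Imhof (1984), respectively.

**THEOREM 2.1.** (a) *The minimizer $t^*$ has density $1/(\pi\sqrt{s(1-s)})$. Given $t^*=s$, the processes $(B(s-u)-B^*)_{0\le u\le s}$ and $(B(s+u)-B^*)_{0\le u\le 1-s}$ are independent Brownian meanders of lengths $s$ and $1-s$.*

(b) *The law of the Brownian meander of length $s$ has density $\sqrt{\pi s/2}\,/R(s)$ with respect to the law of $(R(u))_{0\le u\le s}$.*

Multiplying the three densities shows that if $(S,X)$ has the law
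$$
\frac{ds\,\mu(dw)}{2\,w(-s)\,w(1-s)}\qquad\text{on }(0,1)\times C(\mathbb R),
$$
then $t\mapsto X(t-S)-X(-S)$ is a standard Brownian motion on $[0,1]$ with minimizer $S$. We take $B$ to be this process, with the randomness of the algorithm independent of $(S,X)$. All we shall use is that
$$
B(t)-B^*=X(t-t^*)\ \text{ for }0\le t\le1,\qquad \operatorname{Law}(X)\ll\mu. \tag{2.2}
$$

## 3. Distribution of the best observation

We first identify the law of $(\Delta,\Gamma)$. This computation is not needed for the convergence proofs.

**THEOREM 3.1.** *The pairs $(\Delta,\Gamma)$ and $(\Delta,-\Gamma)$ have the same law. For $\alpha\ge0$ and Borel $f\ge0$,*
$$
E\big[e^{-\alpha|\Gamma|}f(\Delta)\big]
=2\int_0^\infty\frac{\sqrt{1+\alpha}\;f(x/\sqrt2)}{\sqrt{1+\alpha}\cosh(x\sqrt{1+\alpha})+\sqrt\alpha\sinh(x\sqrt{1+\alpha})}\,\frac{\sinh x}{\cosh^2x}\,dx. \tag{3.1}
$$
*In particular, $P(\Delta\le y)=\tanh^2(\sqrt2\,y)$ for $y>0$.*

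The choice $f(y)=e^{-\beta y}$ gives the joint Laplace transform of Calvin (1997).

**PROOF.** The symmetry is inherited from $R$ and $N$. For the Bessel process $(R(u))_{u\geq0}$, let $A_u^y$ be the time spent in $[0,y]$ up to time $u$, and let $\lambda^y$ be the local time at $y$. Let $h_y(r)$ be the mean of $\exp(-A^y_\infty)$ when this process starts at $r$.

For $u>0$, split $\ell_R(R(u))$ into the contributions of $(-\infty,0]$, $[0,u]$ and $[u,\infty)$. By the Markov property and the independence of the two halves of $R$, the conditional mean of $e^{-\ell_R(R(u))}$ given $R$ on $[0,u]$ is $h_y(0)e^{-A^y_u}h_y(y)$, evaluated at $y=R(u)$. Insert this in (2.1) and use the pathwise occupation formula $\int H(u,R(u))\,du=\int dy\int H(u,y)\,d\lambda_u^y$ [Revuz and Yor (1999), Section VI.1]. By symmetry,
$$
E\big[e^{-\alpha|\Gamma|}f(\Delta)\big]=2\int_0^\infty f(y)\,h_y(0)h_y(y)\,K(y)\,dy,
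\qquad K(y)=E\int_0^\infty e^{-\alpha u-A_u^y}\,d\lambda_u^y. \tag{3.2}
$$

Fix $y>0$, and put $\theta=\sqrt{2(1+\alpha)}$ and $\eta=\sqrt{2\alpha}$. Let $\phi$ be continuous, with $\phi(r)=\sinh\theta r$ on $[0,y]$ and $\phi''=2\alpha\phi$ on $(y,\infty)$. Put $\psi(r)=\phi(r)/r$, which is smooth at $0$ with $\psi(0)=\theta$. Away from $y$, the Bessel generator gives
$$
\tfrac12\psi''+\psi'/r=\phi''/(2r)=(\alpha+1_{\{r<y\}})\psi .
$$
By the Itô–Tanaka formula, for any starting point,
$$
e^{-\alpha u-A_u^y}\psi(R(u))+\frac{\phi'(y-)-\phi'(y+)}{2y}\int_0^u e^{-\alpha v-A_v^y}\,d\lambda_v^y \tag{3.3}
$$
is a local martingale. In both cases below $\psi$ and $\psi'$ are bounded, so it is a martingale. We equate its means at times $0$ and $u$ and let $u\to\infty$.

First take $\phi(r)=e^{-\eta(r-y)}\sinh\theta y$ for $r>y$. Then $\psi(\infty)=0$, and we obtain
$$
K(y)=\frac{2y\,\theta}{\theta\cosh\theta y+\eta\sinh\theta y}.
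$$
Next take $\alpha=0$ and continue $\phi$ beyond $y$ along its tangent. The local time term in (3.3) vanishes, and $\psi(\infty)=\sqrt2\cosh(\sqrt2y)$. Hence $h_y(r)=\psi(r)/\psi(\infty)$, and
$$
h_y(0)h_y(y)=\frac{\sinh(\sqrt2y)}{\sqrt2\,y\cosh^2(\sqrt2y)}.
$$
Substituting in (3.2) and setting $x=\sqrt2y$ gives (3.1). The last assertion follows by taking $\alpha=0$, since $2\sinh x/\cosh^3x$ is the derivative of $\tanh^2x$. □

We turn to convergence. The first observation is that rescaling erases the difference between $X$ and $R$.

**LEMMA 3.2.** *For every bounded Borel function $F$ on $C(\mathbb R)$, $EF(X_c)\to EF(R)$ as $c\to\infty$.*

**PROOF.** Assume $0\le F\le1$. By (2.2), $EF(X_c)=E[DF(R_c)]$, where $D$ is the density of the law of $X$ with respect to $\mu$, evaluated at $R$. Let $\mathcal G_r=\sigma(R(u):|u|\le r)$. If $F$ depends only on the path on $[-T,T]$, then
$$
|EF(X_c)-EF(R)|=\big|E[(D-1)F(R_c)]\big|\le E\big|E[D\mid\mathcal G_{T/c}]-1\big|.
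$$
The field $\bigcap_{r>0}\mathcal G_r$ is trivial, by Blumenthal's zero–one law for a six-dimensional Brownian motion generating the two halves of $R$. So the right side tends to $0$ by reverse martingale convergence.

For general $F$ and $\varepsilon>0$, martingale convergence provides a function $G$ of the preceding kind with $0\le G\le 1$ and $E|F(R)-G(R)|\le\varepsilon^2$. For every $c$,
$$
E|F(X_c)-G(X_c)|=E\big[D\,|F(R_c)-G(R_c)|\big]\le\varepsilon+E[D;\,D>1/\varepsilon].
$$
Let $c\to\infty$ and then $\varepsilon\to0$. □

Now consider an arbitrary sequential sampling rule. Let $(\mathcal F_k)_{k\ge0}$ be a filtration for which $(t^*,X)$ is $\mathcal F_0$-measurable. Let $s_k$ be $\mathcal F_k$-measurable with values in $[0,1]\cup\{\infty\}$. The value $\infty$ means that step $k$ is skipped, and we assume that step 1 is not skipped. Suppose that
$$
P(s_k\in dt\mid\mathcal F_{k-1})=g_k(t)\,dt\qquad\text{on }\mathbb R,
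$$
where $g_k\geq0$ is $\mathcal F_{k-1}\otimes\mathcal B(\mathbb R)$-measurable. Let $s_n^*$ be the best site among the unskipped steps up to $n$.

**THEOREM 3.3.** *Suppose that $g_k\le m_k$ for positive constants $m_k$, and that the positive constants $c_n\to\infty$ satisfy*
$$
\frac1{c_n}\sum_{k=1}^n m_k\to1,\qquad \frac1{c_n}\max_{k\le n}m_k\to0, \tag{3.4}
$$
$$
\frac1{c_n}\sum_{k=1}^n Eg_k(t^*+u/c_n)\to1\qquad\text{for each }u\in\mathbb R. \tag{3.5}
$$
*Put $Z_n=\big(\sqrt{c_n}\,(B(s_n^*)-B^*),\ c_n(s_n^*-t^*)\big)$. Then $Ef(Z_n)\to Ef(\Delta,\Gamma)$ for every bounded Borel function $f$.*

**PROOF.** It suffices to show that $\liminf Ef(Z_n)\ge Ef(\Delta,\Gamma)$ whenever $0\le f\le1$, since this can also be applied to $1-f$. Suppressing the dependence on $n$, write
$$
Y=X_{c_n},\qquad u_k=c_n(s_k-t^*),\qquad \gamma_k(u)=\frac{g_k(t^*+u/c_n)}{c_n},\qquad p_k=\frac{m_k}{c_n}.
$$
Given $\mathcal F_{k-1}$, the rescaled site $u_k$ has density $\gamma_k\le p_k$ on $\mathbb R$. Let $J_j(u)$ be the indicator that step $j$ is skipped or $Y(u_j)>Y(u)$. It vanishes only if $u_j$ falls in a set of length $\ell_Y(Y(u))$, so
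$$
E[J_j(u)\mid\mathcal F_{j-1}]\ \ge\ \rho_j(u):=\big(1-p_j\,\ell_Y(Y(u))\big)^+. \tag{3.6}
$$
The function $\rho_j$ is $\mathcal F_0$-measurable, and (3.6) also holds at an $\mathcal F_{j-1}$-measurable point $u$.

If $u_k\ne\infty$ and $J_j(u_k)=1$ for all other $j\le n$, then $Z_n=(Y(u_k),u_k)$ by (2.2). This happens for at most one $k\le n$. Therefore
$$
Ef(Z_n)\ge\sum_{k=1}^nE\Big[f(Y(u_k),u_k)\prod_{j\le n,\ j\ne k}J_j(u_k);\ u_k\ne\infty\Big].
$$
In the $k$th term, apply (3.6) for $j=n,n-1,\dots,k+1$ in turn, and then integrate $u_k$ against its conditional density. This gives $Ef(Z_n)\ge\int_{\mathbb R}q_n(u)\,du$, where
$$
q_n(u)=\sum_{k=1}^nE\Big[f(Y(u),u)\,\gamma_k(u)\prod_{j<k}J_j(u)\prod_{k<j\le n}\rho_j(u)\Big]\ \ge0.
$$

Fix $u$. All factors other than $\gamma_k(u)$ lie in $[0,1]$. Replacing each $\gamma_k(u)$ by $p_k$ therefore changes $q_n(u)$ by at most $\sum_kE[p_k-\gamma_k(u)]$, which tends to $0$ by (3.4) and (3.5). After this replacement, apply (3.6) for $j=k-1,\dots,1$ and insert the factor $\rho_k(u)\le1$. We find
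$$
q_n(u)\ge\Big(\sum_{k=1}^np_k\Big)\,E\Big[f(Y(u),u)\prod_{j=1}^n\rho_j(u)\Big]-o(1).
$$
By (3.4), $\sum_kp_k\to1$ and $\prod_j(1-p_jx)^+\to e^{-x}$ for each $x\ge0$. The latter convergence is uniform in $x$, because the functions are nonnegative and nonincreasing and the limit is continuous and vanishes at infinity. Lemma 3.2, applied to $F(w)=f(w(u),u)e^{-\ell_w(w(u))}$, now yields
$$
\liminf_{n\to\infty}q_n(u)\ge E\big[f(R(u),u)\,e^{-\ell_R(R(u))}\big].
$$
Fatou's lemma and (2.1) finish the proof. □

## 4. Limiting errors of the algorithm

We apply Theorem 3.3 first to the global sites, to see that the windows cover the minimizer, and then to the whole search.

**THEOREM 4.1.** *Suppose that the deterministic widths $a_k\in(0,1]$ satisfy $a_k\to0$ and $ka_k\to\infty$. Let $c_n$ be positive constants with $c_n\sim\sum_{k=1}^n1/(2a_k)$. Under the algorithm of Section 2, for every bounded Borel function $f$,*
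$$
Ef\big(\sqrt{c_n}\,\Delta_n,\ c_n\Gamma_n\big)\to Ef(\Delta,\Gamma).
$$

**PROOF.** Let $\mathcal F_k$ be generated by $(t^*,X)$ and the random choices of the first $k$ steps. In both applications of Theorem 3.3, $g_1=1_{[0,1]}$ and $m_1=1$.

First let $s_k=t_k$ at global steps, and skip the local steps. For $k\ge2$ we have $g_k=\frac12 1_{[0,1]}$ and may take $m_k=\frac12$. Since $0<t^*<1$, conditions (3.4) and (3.5) hold with $n/2$ in place of $c_n$. Thus the sequence $n(\hat t_n^*-t^*)$ is tight. As $ka_k\to\infty$,
$$
\varepsilon_k:=P\big(|\hat t^*_{k-1}-t^*|>a_k/4\big)\to0. \tag{4.1}
$$

Next skip only the steps whose first draw falls outside $[0,1]$, and let $s_k=t_k$ at all others. For $k\ge2$,
$$
g_k=\Big(\frac12+\frac{1_{I_k}}{2a_k}\Big)1_{[0,1]}\ \le\ m_k:=\frac12+\frac1{2a_k}.
$$
The hypotheses give $n=o(c_n)$ and $\max_{k\le n}1/a_k=o(n)$, so (3.4) holds. They also show that, for fixed $u$ and large $n$, $|u|/c_n\le a_k/4$ for all $k\le n$. Then $t^*+u/c_n\in I_k$ outside the event in (4.1), so
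$$
Eg_k(t^*+u/c_n)\ge\frac{1-\varepsilon_k-P(t^*+u/c_n\notin[0,1])}{2a_k},\qquad 2\le k\le n.
$$
Sum over $k$ and divide by $c_n$. Since $\varepsilon_k\to0$ and $0<t^*<1$, the right side tends to $1$. Together with $g_k\le m_k$, this proves (3.5). Theorem 3.3 gives the desired conclusion with $s_n^*$ in place of $t_n^*$.

It remains to restore the skipped sites. Almost surely the global sites are dense, so $\hat t_k^*\to t^*$ and $I_k\subset[0,1]$ for all large $k$. Hence only finitely many steps are skipped. Each $t_k$ has a conditional density given $\mathcal F_{k-1}$, so almost surely none equals $t^*$, and every skipped site is eventually beaten by a global one. Thus $P(s_n^*\ne t_n^*)\to0$. □

For Calvin's widths, $\sum_{k\le n}1/(2a_k)=(2-\delta)\sum_{k\le n}k^{1-\delta}\sim n^{2-\delta}$. Theorems 4.1 and 3.1 therefore give his main result.

**THEOREM 4.2.** *Let $0<\delta<1$ and $a_k=[2(2-\delta)]^{-1}k^{-(1-\delta)}$. Under the algorithm of Section 2,*
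$$
\big(n^{1-\delta/2}\Delta_n,\ n^{2-\delta}\Gamma_n\big)\to_{\mathscr D}(\Delta,\Gamma)
$$
*as $n\to\infty$, where the law of $(\Delta,\Gamma)$ is given by Theorem 3.1. In particular, for $y>0$,*
$$
P\big(n^{1-\delta/2}\Delta_n\le y\big)\to\tanh^2(\sqrt2\,y).
$$

## 5. Concluding remarks

Calvin (1997), Section 6, leaves open whether his theorem survives when the window is centered at the best of all previous sites. Theorem 3.3 does not require the distribution of the center, so the same proof settles this.

**THEOREM 5.1.** *Theorems 4.1 and 4.2 remain true, under the same hypotheses on the widths, if $I_k$ is centered at $t^*_{k-1}$ instead of $\hat t^*_{k-1}$.*

**PROOF.** The proof of Theorem 4.1 used three properties of the center of $I_k$: it is $\mathcal F_{k-1}$-measurable, it converges almost surely to $t^*$, and $k$ times its distance from $t^*$ is tight. The first is clear for $t^*_{k-1}$. The global sites are unchanged and $B(t_k^*)\le B(\hat t_k^*)$, which gives the second. For the third, the same inequality and (2.2) show that, for $T,y>0$,
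$$
P\big(k|t_k^*-t^*|>T\big)\le P\big(\sqrt k\,(B(\hat t_k^*)-B^*)>y\big)+P\Big(\inf_{|u|>T}X_k(u)\le y\Big).
$$
By Theorem 3.3 for the global sites, the first term is small uniformly in $k$ when $y$ is large. By Lemma 3.2, the second converges to $P(\inf_{|u|>T}R(u)\le y)$, which tends to $0$ as $T\to\infty$ for fixed $y$. □
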